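\documentclass{article}
\usepackage[round,semicolon]{natbib}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\begin{document}

\title{A Short Proof of the Binary Classification Theorem for Systems in Statistical Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reeves' binary classification theorem asserts that a likelihood ratio test satisfies an integral equation, balances its risks against its counter risks, and minimizes its expected risk and its eigenenergy. This article will prove the theorem for arbitrary probability densities from two classical facts: a difference of densities has integral zero, and a number never exceeds its absolute value. The proof uses no Gaussian model, locus equations, or reproducing kernels. It also shows that the theorem holds on a restricted decision space exactly when the two classes give that space equal probability. Short counterexamples show that the theorem can fail on the region where two densities overlap, and that its claimed extension to trained support vector machines is false.
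\end{abstract}

\textbf{Keywords:} binary classification theorem, likelihood ratio test, counter risk, eigenenergy, statistical equilibrium, Scheff\'{e}'s identity.

\section{Introduction}

\citet{Reeves2016} describes an optimal classifier as a system in equilibrium. Each class contributes a \emph{risk}, its probability of being misclassified, and a \emph{counter risk}, its probability of being classified correctly. The central result of that work, the binary classification theorem, says that the likelihood ratio test balances these quantities while minimizing both the expected risk and a quantity called eigenenergy. Its later theorems on linear and quadratic learning machines are presented as discrete versions of this result.

The first purpose of this article is to prove the binary classification theorem in a few lines. I will express every clause in terms of the difference $h$ of the two class densities. The balance equations then say that $\int h=0$, and the minimum principles follow from $sh\leq|h|$ for $|s|\leq1$.

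The second purpose is to determine how far the theorem extends. Its original statement is partly verbal, and its terms have more than one definition. I will use the integrals by which Reeves defines risk and eigenenergy before stating the theorem. With these definitions, I will prove every clause, with no assumption on the densities, and will identify all of the decision spaces on which the theorem holds.

Some wider readings cannot be proved, because they are false. The decision space cannot always be cut down to the region of overlap. The log-likelihood ratio need not have the finite kernel expansion that the original proof assigns to it. Trained support vector machines need not attain the minimum error rate. I will give a counterexample in each case. The proof of the theorem does not depend on these examples.

I turn first to the earlier arguments.

\section{Earlier Treatments of the Problem}

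\subsection{The Locus Argument}

The argument in \citet{Reeves2016} comes after a development of linear loci, quadratic loci, and reproducing kernels, which continues \citet{Reeves2015}. It treats Gaussian data, represents the discriminant function as a difference of two finite kernel sums, asserts that the sums are in equilibrium, and then repeats these steps for general densities. The existence of the representation is not established.

\citet{Reeves2022} returns to the subject. According to its outline, that treatise derives integral equations from axioms for binary classification, develops principal eigen-coordinate systems, and reaches an enlarged form of the theorem as its Theorem 11.1. The present article concerns the statement of 2016.

\subsection{Classical Decision Theory}

Both ingredients of the proof below are old. The positive and negative parts of a difference of densities have equal integrals; this observation is associated with \citet{Scheffe1947}, and it underlies the usual formulas for total variation distance \citep[Chapter 2]{Tsybakov2009}. The pointwise comparison of a test with the likelihood ratio test goes back to \citet{Neyman1933}, and it is the textbook proof that Bayes' rule is optimal \citep[Chapter 2]{Devroye1996}. I will prove both facts where they are used, and I claim no improvement on either one. The simplification is that Reeves' theorem requires nothing more.

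\subsection{Error Rates of Support Vector Machines}

The learning machines in \citet{Reeves2016} are variants of the support vector machines of \citet{Cortes1995}. With universal kernels and suitable regularization, such machines are consistent for large classes of problems \citep{Steinwart2001}. Over linear functions, however, the minimizer of a convex loss can have an error rate far above the best one \citep[Proposition 1]{BenDavid2012}. The negative results in Section \ref{sec:discrete} are therefore to be expected. They are included to settle the particular claims at issue.

The next section defines the quantities that appear in the theorem.

\section{Elements of Binary Classification}

Let $p_{i}(\mathbf{x})=p(\mathbf{x}|\omega_{i})$, $i=1,2$, be probability densities on $\mathbb{R}^{d}$, and write
\[
P_{i}(A)=\int_{A}p_{i}\,d\mathbf{x},\qquad h=p_{1}-p_{2}.
\]
All sets are measurable, and null sets are Lebesgue null sets.

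\subsection{The Likelihood Ratio Test}

The discriminant function is $\widehat{\Lambda}=\ln p_{1}-\ln p_{2}$, with values in $[-\infty,\infty]$ and with $\widehat{\Lambda}=0$ where both densities vanish. It has the same sign as $h$. Hence the test $\widehat{\Lambda}\gtrless0$ has the decision regions and the decision boundary
\[
Z_{1}=\{h>0\},\qquad Z_{2}=\{h<0\},\qquad D=\{h=0\}.
\]
Its decision space is $Z=Z_{1}\cup Z_{2}$. The locus $D$ is what Reeves calls the equilibrium point. Ties may instead be assigned to either region; this case is covered in the generalization of the proof.

\subsection{Risks, Counter Risks, and Eigenenergies}

Reeves uses the symbol $p(\widehat{\Lambda}(\mathbf{x})|\omega_{i})$ in two ways. In the discriminant function it stands for $\ln p_{i}(\mathbf{x})$. Under an integral sign it stands for the distribution of the test statistic, so that
\[
\int_{Z_{j}}p\bigl(\widehat{\Lambda}(\mathbf{x})|\omega_{i}\bigr)\,d\widehat{\Lambda}\quad\text{denotes}\quad P_{i}(Z_{j}).
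\]
This identification and the following definitions come from \citet[Section 3]{Reeves2016}.

The \emph{risks} are $P_{1}(Z_{2})$ and $P_{2}(Z_{1})$, and the \emph{counter risks} are $P_{1}(Z_{1})$ and $P_{2}(Z_{2})$. The associated \emph{forces} are these same numbers, with risks counted negatively when the forces within one region are combined. The \emph{eigenenergy} of class $\omega_{i}$ in a region $A$ is given by the same integral, and the total eigenenergy is the sum over the classes:
\[
E_{i}(A)=P_{i}(A),\qquad E(A)=E_{1}(A)+E_{2}(A).
\]

\subsection{Expected Risk of a Classification System}

A \emph{classification system} is a pair $(A_{1},A_{2})$ of disjoint sets, with decision space $A=A_{1}\cup A_{2}$. It chooses $\omega_{i}$ on $A_{i}$ and tosses a fair coin outside $A$. Its \emph{expected risk} is the sum of its two conditional error probabilities. If $s$ equals $1$ on $A_{1}$, $-1$ on $A_{2}$, and $0$ elsewhere, then
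\begin{equation}
\mathfrak{R}(A_{1},A_{2})=\int\Bigl(\frac{1-s}{2}\,p_{1}+\frac{1+s}{2}\,p_{2}\Bigr)d\mathbf{x}=1-\frac{1}{2}\int sh\,d\mathbf{x}. \label{risk}
\end{equation}
For a partition of $\mathbb{R}^{d}$, this is Reeves' expected risk $P_{1}(A_{2})+P_{2}(A_{1})$. It contains no prior probabilities, and it is twice the error rate when the classes are equally likely. Reeves also applies the name expected risk to the total $E(Z)$; the theorem covers both quantities.

The theorem can now be stated.

\section*{Binary Classification Theorem}

Let $p_{1}$ and $p_{2}$ be any probability densities on $\mathbb{R}^{d}$. The likelihood ratio test $(Z_{1},Z_{2})$ has the following properties.

\begin{enumerate}
\item \emph{Integral equation.} The two classes exert equal total forces:
\begin{equation}
P_{1}(Z_{1})+P_{1}(Z_{2})=P_{2}(Z_{1})+P_{2}(Z_{2}). \label{integral}
\end{equation}
Equivalently, the two terms of $E(Z)=E_{1}(Z)+E_{2}(Z)$ are equal.

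\item \emph{Statistical equilibrium.} The forces in the two regions are balanced:
\begin{equation}
P_{1}(Z_{1})-P_{2}(Z_{1})=P_{2}(Z_{2})-P_{1}(Z_{2}). \label{balance}
\end{equation}
The same equation holds with $E_{i}$ in place of $P_{i}$.

\item \emph{Minimum risk.} Let $\Delta$ be the common value in Eq.~(\ref{balance}). Every classification system satisfies
\[
\mathfrak{R}(A_{1},A_{2})\geq\mathfrak{R}(Z_{1},Z_{2})=1-\Delta,
\]
with equality if and only if $Z_{1}\subseteq A_{1}$ and $Z_{2}\subseteq A_{2}$ up to null sets. Thus a minimum risk system is determined almost everywhere off the equilibrium locus $D$.

\item \emph{Minimum eigenenergy.} If $(A_{1},A_{2})$ has minimum risk, or is a partition of $Z$ or of $\mathbb{R}^{d}$, then $E(A)\geq E(Z)$. Among partitions of $Z$, the test also minimizes the eigenenergy $E_{1}(A_{2})+E_{2}(A_{1})$ associated with the risks.
\end{enumerate}

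The original statement does not say with which systems the eigenenergy is compared. Some comparison class is needed, since empty regions have eigenenergy zero.

\subsection*{Proof}

The function $h$ vanishes outside $Z$, and each density has integral one. Therefore
\begin{equation}
\int_{Z_{1}}h\,d\mathbf{x}+\int_{Z_{2}}h\,d\mathbf{x}=1-1=0. \label{zero}
\end{equation}
Equations (\ref{integral}) and (\ref{balance}) are rearrangements of Eq.~(\ref{zero}), which also gives $\int|h|\,d\mathbf{x}=2\Delta$. Since $E_{i}=P_{i}$, parts 1 and 2 follow.

For the likelihood ratio test, $sh=|h|$. By Eq.~(\ref{risk}), its expected risk is $1-\Delta$, and any system satisfies
\[
\mathfrak{R}(A_{1},A_{2})-\mathfrak{R}(Z_{1},Z_{2})=\frac{1}{2}\int\bigl(|h|-sh\bigr)\,d\mathbf{x}.
\]
The integrand is nonnegative, and it is positive exactly on $(Z_{1}\setminus A_{1})\cup(Z_{2}\setminus A_{2})$. This proves part 3.

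Each system in part 4 therefore has $A\supseteq Z$ up to a null set, so $E(A)\geq E(Z)$. For a partition of $Z$, the sum $E_{1}(A_{2})+E_{2}(A_{1})$ is $\mathfrak{R}(A_{1},A_{2})$ minus the constant $E(D)/2$, so the test minimizes it by part 3. \hfill$\square$

\subsection*{Generalization of Proof}

Take any set $W$ as the decision space, and let the test divide it into regions $W_{1}$ and $W_{2}$, with $h\geq0$ on $W_{1}$ and $h\leq0$ on $W_{2}$. Every partition $(A_{1},A_{2})$ of $W$ has the same total eigenenergy $E(W)$ and satisfies
\[
P_{1}(A_{2})+P_{2}(A_{1})\geq\int_{W}\min(p_{1},p_{2})\,d\mathbf{x}=P_{1}(W_{2})+P_{2}(W_{1}).
\]
So the test minimizes risk and eigenenergy among the partitions of $W$. With $W_{j}$ in place of $Z_{j}$, the two sides of Eq.~(\ref{integral}) differ by $\int_{W}h\,d\mathbf{x}$, as do the two sides of Eq.~(\ref{balance}). Hence \emph{the integral equation and the equilibrium equation hold on $W$ if and only if}
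\begin{equation}
P_{1}(W)=P_{2}(W). \label{criterion}
\end{equation}
In particular, they hold on $W=\mathbb{R}^{d}$ however ties are assigned. \hfill$\square$

\medskip

Criterion (\ref{criterion}) does not involve the division of $W$. Every partition of $\mathbb{R}^{d}$, including the worst one, is thus in equilibrium. It is part 3 that singles out the likelihood ratio test.

I will next apply the criterion to the restricted decision spaces that Reeves considers.

\section{Restricted Decision Spaces}

\subsection{Finite Decision Spaces}

\emph{For every $\varepsilon>0$, there is a bounded set $W$ with $P_{1}(W)=P_{2}(W)>1-\varepsilon$.}

Let $B_{r}$ be the ball of radius $r$ about the origin. If $\Delta=0$, then $h=0$ almost everywhere, and any large ball will do. Otherwise, for $j=1,2$, the integral of $|h|$ over $Z_{j}\cap B_{r}$ is continuous and nondecreasing in $r$, with limits $0$ and $\Delta$. For $0<c<\Delta$, choose a radius $r_{j}(c)$ at which it equals $c$. For any radius $u$, the bounded set
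\[
W=(Z_{1}\cap B_{r_{1}(c)})\cup(Z_{2}\cap B_{r_{2}(c)})\cup(D\cap B_{u})
\]
has $\int_{W}h\,d\mathbf{x}=c-c=0$. As $c$ increases to $\Delta$, the sets $Z_{j}\cap B_{r_{j}(c)}$ increase, and they exhaust $Z_{j}$ up to a null set because $|h|>0$ there. Letting $u\rightarrow\infty$ as well gives $P_{i}(W)\rightarrow1$.

\subsection{Regions of Overlap}

Reeves proposes the region of overlap as a decision space. The set $W=\{p_{1}p_{2}>0\}$ satisfies Eq.~(\ref{criterion}) whenever the two densities are positive on the same set, as Gaussian densities are. \emph{It does not do so in general.} On the real line, let
\[
p_{1}(x)=\max(0,1-|x|),\qquad p_{2}(x)=\tfrac{1}{4}\max(0,2-|x-2|).
\]
The densities overlap on $W=(0,1)$ and cross at $4/5$. Here $P_{1}(W)=1/2$ and $P_{2}(W)=1/8$, so both equations fail.

It remains to examine the claims that involve kernels.

\section{Linear and Quadratic Classification Systems}
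\label{sec:discrete}

Let $K(\mathbf{x},\mathbf{z})$ be one of Reeves' three kernels,
\[
\mathbf{x}^{T}\mathbf{z},\qquad(\mathbf{x}^{T}\mathbf{z}+1)^{2},\qquad\exp(-0.01\Vert\mathbf{x}-\mathbf{z}\Vert^{2}),
\]
and put $k_{\mathbf{z}}=K(\cdot,\mathbf{z})$, with $\langle k_{\mathbf{x}},k_{\mathbf{z}}\rangle=K(\mathbf{x},\mathbf{z})$. For finitely many points $\mathbf{x}_{i}$ with labels $y_{i}=\pm1$ and weights $\psi_{i}\geq0$, and for a constant $\kappa_{0}$, write
\begin{equation}
\boldsymbol{\kappa}_{1}=\sum_{y_{i}=1}\psi_{i}k_{\mathbf{x}_{i}},\quad
\boldsymbol{\kappa}_{2}=\sum_{y_{i}=-1}\psi_{i}k_{\mathbf{x}_{i}},\quad
\boldsymbol{\kappa}=\boldsymbol{\kappa}_{1}-\boldsymbol{\kappa}_{2},\quad
f=\boldsymbol{\kappa}+\kappa_{0}. \label{expansion}
\end{equation}
The original proof takes $\widehat{\Lambda}=\boldsymbol{\kappa}$ and redefines the class eigenenergies as $\Vert\boldsymbol{\kappa}_{1}\Vert^{2}$ and $\Vert\boldsymbol{\kappa}_{2}\Vert^{2}$. The discrete classification theorems of \citet{Reeves2016} claim minimum risk for a trained function $f$, assuming similar covariance matrices in the linear case.

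\subsection{Error Rates of Kernel Expansions}

Let $\varphi$ be the standard normal density on $\mathbb{R}$. Fix $t>0$, and let
\begin{equation}
\sigma(x)=\operatorname{sign}\sin(\pi x/t),\qquad p_{1}=(1+\sigma)\varphi,\qquad p_{2}=(1-\sigma)\varphi. \label{stripes}
\end{equation}
Since $\sigma$ is odd, these are probability densities and mirror images of each other, so they have equal variances. Here $h=2\sigma\varphi$ and $\Delta=1$. The minimum risk is zero.

Every $f$ in Eq.~(\ref{expansion}) has constant sign for large $x$. This is clear for polynomials and for $f=0$. Otherwise the kernel is Gaussian, and $f$ tends to $\kappa_{0}$. If $\kappa_{0}=0$, collect the terms with equal centers; the nonzero term with the largest center then dominates. So $\operatorname{sign}f$ differs from $\sigma$ on a set of positive measure. By part 3 of the theorem, \emph{no finite kernel expansion has minimum risk}, and in particular none equals $\widehat{\Lambda}$.

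For the linear and quadratic kernels, the failure is nearly total. The function $\sigma$ has a primitive $T$ with $|T|\leq t/2$. Since $\int|\varphi^{\prime}|\,dx=2\varphi(0)$, integration by parts gives
\[
\Bigl|\int_{a}^{b}\sigma\varphi\,dx\Bigr|=\Bigl|\bigl[T\varphi\bigr]_{a}^{b}-\int_{a}^{b}T\varphi^{\prime}\,dx\Bigr|\leq2t\varphi(0)<t
\]
for $-\infty\leq a<b\leq\infty$. Apart from at most two points, the line splits into at most three intervals on which $s=\operatorname{sign}f$ is constant. Hence $\int sh\,dx<6t$, and Eq.~(\ref{risk}) gives $\mathfrak{R}>1-3t$. A coin toss has $\mathfrak{R}=1$.

\subsection{Balance of Squared Norms}

Even when $\widehat{\Lambda}=\boldsymbol{\kappa}$, the test does not determine the two squared norms. Adding $ak_{\mathbf{z}}$, with $a>0$, to both sums leaves $\boldsymbol{\kappa}$ unchanged and adds $2a\widehat{\Lambda}(\mathbf{z})$ to $\Vert\boldsymbol{\kappa}_{1}\Vert^{2}-\Vert\boldsymbol{\kappa}_{2}\Vert^{2}$. If $\Delta>0$, then $\widehat{\Lambda}$ takes both signs, so this difference can be made zero or given any other value.

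For a trained machine, the weights come from minimizing $\frac{1}{2}\Vert\boldsymbol{\kappa}\Vert^{2}+\frac{C}{2}\sum\xi_{i}^{2}$ subject to $y_{i}f(\mathbf{x}_{i})\geq1-\xi_{i}$. They satisfy the Karush--Kuhn--Tucker conditions
\begin{equation}
\sum\nolimits_{i}y_{i}\psi_{i}=0,\qquad\psi_{i}\bigl[y_{i}f(\mathbf{x}_{i})-1+\xi_{i}\bigr]=0. \label{kkt}
\end{equation}
The slacks are either optimized, in which case $\xi_{i}=\psi_{i}/C$, or fixed at a common value $\xi<1$, as Reeves prescribes.

Let $S$ be the sum of the weights in either class. Sum the second condition in Eq.~(\ref{kkt}) over $i$, once as it stands and once after multiplication by $y_{i}$. Since $f(\mathbf{x}_{i})=\langle k_{\mathbf{x}_{i}},\boldsymbol{\kappa}\rangle+\kappa_{0}$, the results are
\begin{equation}
\Vert\boldsymbol{\kappa}\Vert^{2}=\sum\nolimits_{i}\psi_{i}(1-\xi_{i}),\qquad
\Vert\boldsymbol{\kappa}_{1}\Vert^{2}-\Vert\boldsymbol{\kappa}_{2}\Vert^{2}=-2\kappa_{0}S-\sum\nolimits_{i}y_{i}\psi_{i}\xi_{i}. \label{norms}
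\end{equation}
For equal slacks, the last sum vanishes, and
\begin{equation}
\Vert\boldsymbol{\kappa}_{1}\Vert^{2}+\kappa_{0}S=\Vert\boldsymbol{\kappa}_{2}\Vert^{2}-\kappa_{0}S. \label{discrete}
\end{equation}

Reeves reaches Eq.~(\ref{discrete}) by essentially this summation, but states the discrete theorems with $\kappa_{0}$ replaced by $\delta(y)=\sum_{\psi_{i}>0}y_{i}(1-\xi_{i})$. The replacement is not valid. Train on the two points $x_{1}=3$ and $x_{2}=1$, with $y_{1}=1$ and $y_{2}=-1$. By Eq.~(\ref{kkt}), the weights have a common value $\psi$, so the slacks are equal and $\delta(y)=0$. Moreover $\psi>0$, since otherwise $f$ would be constant with both slacks below one, which violates the constraints. The stated balance then reads $K(3,3)=K(1,1)$. This is $9=1$ for the linear kernel and $100=4$ for the quadratic kernel.

The following statement collects what this section has proved.

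\section*{Corrected Discrete Classification Theorem}

Every function $f$ of the form (\ref{expansion}) that satisfies Eq.~(\ref{kkt}) satisfies Eq.~(\ref{norms}), and it satisfies the balance equation (\ref{discrete}) if its slacks are equal. These identities do not imply minimum risk. For the densities in Eq.~(\ref{stripes}), which have equal variances and minimum risk zero, every such $f$ has positive expected risk. For the linear and quadratic kernels, that risk exceeds $1-3t$, whatever the training data and the regularization.

\section{Final Remarks}

The binary classification theorem, with risk and eigenenergy defined by Reeves' integrals, reduces to $\int h=0$ and $sh\leq|h|$. It holds for all densities, and it passes to a restricted decision space precisely when the two classes give that space equal probability. Bounded spaces of this kind always exist and can carry nearly all of the probability.

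The kernel expansion used in the original proof is not needed, and in general it does not exist. Trained machines satisfy a balance equation of their own, but that equation does not make them optimal. For the Gaussian kernel, the counterexample rules out exact optimality only; it says nothing against convergence to the minimum risk as the sample grows.

\end{document}
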